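# Mutual information of turning point processes on rail yard graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dimer coverings of a rail yard graph with $N$ columns, empty right boundary and no columns of type $(R,-)$. The $(L,-)$ columns carry $n$ distinct weights, each on a positive fraction of the columns, and the left boundary is an arbitrary partition with parts $O(N)$. Assuming that the $n$ turning points are macroscopically separated, we prove that the interlacing processes issuing from them, observed completely up to a depth $t\le\tau_0N$, are within relative entropy $O(t^2/N^2)$ of being independent. Up to an arbitrarily small error, this entropy is carried by boundedly many macroscopic averages of the height function. For periodic weights, empty or staircase left boundary, and $t\sim\tau N$ with $\tau$ small, it converges to an explicit Brownian loop mass. The proofs rest on a sharp inequality for minors of totally positive Toeplitz matrices.

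## 1. Introduction

A turning point of a dimer model is a point where the liquid region touches the boundary. The dimers next to it form an interlacing array, which in many models converges to the GUE minor process. This was discovered in [JN, OR] and proved for uniform lozenge tilings of general domains in [GP, AG]. Periodic weights can split one turning point into several [Mk]; see also [BB] for doubly periodic weights.

Li [Li] obtained $n$ independent GUE minor processes on rail yard graphs with $n$ distinct weights. In that work the ratios of the weights are exponentially large, the left boundary consists of finitely many widely spaced pieces, and independence is a statement about moments. We ask whether the independence survives without these assumptions, how far into the graph it extends, and what replaces it when it fails.

Let $\mathcal X^a_t$ be the complete array attached to the $a$th turning point on the $t$ columns nearest to the right boundary (Section 2.2). Let $\mathcal I_t$ be the relative entropy of the joint law of $\mathcal X^1_t,\dots,\mathcal X^n_t$ with respect to the product of their laws. For $n=2$ this is the mutual information. No rescaling is made, so $\mathcal I_t$ detects dependence between individual dimers.

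**Theorem 1.1.** *Suppose that Assumption 2.2 holds with parameter $\delta$. In particular, the right boundary is empty, there are no $(R,-)$ columns, each of the $n$ weights occurs at least $\delta N$ times, the left boundary has parts at most $N/\delta$, and the turning points are at least $\delta N$ apart. There are $\tau_0,C>0$, depending only on $\delta$, such that the following hold for $1\le t\le\tau_0N$.*

1. *$\mathcal I_t\le Ct^2/N^2$. Hence the $n$ processes are within total variation distance $O(t/N)$ of independent ones.*
2. *For every $\epsilon>0$ there is $R=R(\epsilon,\delta)$ such that, for $N\ge R$, one can choose $R$ rounded values of the integrated height function of each process (Section 4.2) whose total correlation is at least $\mathcal I_t-\epsilon$.*

Let $\Lambda$ be the Brownian loop measure in the upper half-plane $\mathbb H$, normalized as in [LW].

**Theorem 1.2.** *Suppose that the graph is periodic and the left boundary is empty or a staircase, as in Assumption 6.2. For every sufficiently small $\tau>0$, if $t/N\to\tau$ then*
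$$\mathcal I_t\longrightarrow\frac12\int\big(\#\{a:\ \omega\text{ hits }D_a\}-1\big)^+\,\Lambda(d\omega),$$
*where $D_1,\dots,D_n\subset\mathbb H$ are the explicit domains defined after (6.1). The limit is bounded below by a positive multiple of $\tau^2$.*

Thus $t=o(N)$ is the exact range of independence in these models, and the order in Theorem 1.1(1) is optimal. Both theorems come from the following inequality. It allows all four types of columns, any boundary, and any weights satisfying the convergence condition of Section 2.1.

**Theorem 1.3.** *Let $T(\mu)$ be the partition function of a rail yard graph with a fixed left boundary and right boundary $\mu$. If two boxes $\square,\square'$ can be added to $\mu$ and their contents differ by $r\neq0$, then*
$$T(\mu+\square)\,T(\mu+\square')\le T(\mu)\,T(\mu+\square+\square')\le\frac{r^2}{r^2-1}\,T(\mu+\square)\,T(\mu+\square').$$

The right inequality is an equality for $T(\mu)=s_\mu(1,\dots,1)$. It says that two particles never interact through a rail yard graph more strongly than in a logarithmic gas.

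These results relate to earlier work as follows.

- Compared with [Li], the weights may be fixed and the left boundary is arbitrary. Independence holds in total variation, at all depths $o(N)$. We prove nothing new about the marginal laws of the processes.
- Central limit theorems such as [BoL, LV] concern smooth linear statistics and give only a lower bound on $\mathcal I_t$. The upper bound requires control of all microscopic observables. The closest estimates of that strength known to us are those of [BaL], obtained from spanning trees for Temperleyan domains. The link between the Gaussian free field and loop measures is classical [Du, LJ].
- The left inequality in Theorem 1.3 is ordinary total positivity, and has Schur positive refinements [LPP, LN]. We have not found the right one in the literature. Related convexity properties of normalized Schur polynomials appear in [Sr, MN].

For a general left boundary, Proposition 6.1 reduces the limit of $\mathcal I_t$ to a central limit theorem on one column. We verify that hypothesis only for the boundaries of Theorem 1.2.

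The paper is organized as follows. Section 2 fixes the model. In Section 3 we bound the interaction between distant groups of rows. In Section 4 we show that the $n$ processes stay apart and control their height functions. Theorems 1.1 and 1.2 are proved in Sections 5 and 6. Appendix A contains the inequality for Toeplitz minors.

## 2. Background

In this section we describe the model, state the assumptions, and collect some facts about relative entropy.

### 2.1. Rail yard graphs and partitions

We use the encoding of [BBCCR], with the columns numbered $1,\dots,N$ from right to left. Column $j$ has a type in $\{L,R\}\times\{+,-\}$ and a weight $x_j>0$.

A dimer covering is a sequence of partitions $\lambda^0,\dots,\lambda^N$, where $\lambda^0$ and $\lambda^N=\lambda$ are the prescribed right and left boundaries. The diagram $\lambda^j$ arises from $\lambda^{j-1}$ by adding (sign $-$) or removing (sign $+$) a horizontal strip (letter $L$) or a vertical strip (letter $R$). Each box of this strip has weight $x_j$. We always assume that $x_ix_j<1$ if columns $i,j$ have the same letter and opposite signs.

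Coverings form a distributive lattice under columnwise union and intersection, and the logarithm of the weight is modular. Hence the FKG inequality [FKG] holds. It also holds after tilting by the exponential of a sum of functions of single parts.

Define specializations $\rho^\pm$ by
$$\sum_rh_r(\rho^\pm)z^r=H^\pm(z)=\prod_{j\text{ of type }(R,\pm)}(1+x_jz)\prod_{j\text{ of type }(L,\pm)}(1-x_jz)^{-1}.$$
The commutation relations [BBCCR, Proposition 7] give
$$T(\mu)=\text{const}\cdot\sum_\kappa s_{\kappa/\lambda}(\rho^+)\,s_{\kappa/\mu}(\rho^-).\tag{2.1}$$

**Lemma 2.1.** *If $T(\mu),T(\mu')>0$ and $\mu\cap\mu'\subset\nu\subset\mu\cup\mu'$, then $T(\nu)>0$.*

*Proof.* The lattice property gives $T(\mu\cap\mu'),T(\mu\cup\mu')>0$. A skew diagram contained in one that admits a tableau also admits one. So by (2.1), $T(\nu)>0$ exactly when $\nu\setminus\lambda$ admits a $\rho^+$-tableau and $\lambda\setminus\nu$ admits a $\rho^-$-tableau. The first property is inherited from $\mu\cup\mu'$, and the second from $\mu\cap\mu'$. ∎

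### 2.2. Turning point processes

Let $\mathbf x$ list the weights of the $(L,-)$ columns, let $y_1>\dots>y_n$ be their distinct values, and put $H=H^+$. The position of the $a$th turning point is
$$m_a=x_j\frac{\partial}{\partial x_j}\log s_\lambda(\mathbf x)+\frac{y_aH'(y_a)}{H(y_a)},$$
where $j$ is any $(L,-)$ column of weight $y_a$. If column $1$ is such a column, then $m_a=\mathbb E\lambda^1_1$ by (2.2) below.

**Assumption 2.2.** For some $\delta>0$:

1. There are no $(R,-)$ columns, $\lambda^0=\emptyset$, $s_\lambda(\mathbf x)>0$ and $\lambda_1\le N/\delta$.
2. We have $n\ge2$, each $y_a$ occurs at least $\delta N$ times in $\mathbf x$, and $x_jy_1\le1-\delta$ for each $(L,+)$ column $j$.
3. $m_a-m_{a+1}\ge\delta N$ for $a<n$.

The first term of $m_a$ is nondecreasing in $y_a$, because $\log s_\lambda$ is symmetric and convex in logarithmic variables. So for fixed weights and a positive fraction of $+$ columns, condition (3) holds for every $\lambda$, after decreasing $\delta$.

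Among the first $j$ columns, let $k_a(j)$ be the number of $(L,-)$ columns of weight $y_a$, and let $k(j)=\sum_ak_a(j)$. The partition $\lambda^j$ has at most $k(j)$ nonzero parts. Cut its first $k(j)$ rows into consecutive *blocks* of sizes $k_1(j),\dots,k_n(j)$. The process $\mathcal X_t^a$ consists of the $a$th blocks of $\lambda^1,\dots,\lambda^t$. These are the groups of rows studied in [Li].

Fix $j$ and put $k=k(j)$. Let $\mathbf v=(v_1\ge\dots\ge v_k)$ be the $(L,-)$ weights among the first $j$ columns, and $\mathbf x'$ the remaining ones. Let $T_j$ and $H_j$ be the functions $T$ and $H$ for the columns beyond $j$. Then $\mathbb P(\lambda^j=\mu)\propto T_j(\mu)s_\mu(\mathbf v)$.

Given $\lambda^j$, sample a semistandard tableau of that shape with weights $\mathbf v$, and let $w_i$ be the number of entries $i$. The formula for the Schur generating function in [Li, Section 2] reads
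$$\mathbb E\prod_i\Big(\frac{u_i}{v_i}\Big)^{w_i}=\mathbb E\,\frac{s_{\lambda^j}(\mathbf u)}{s_{\lambda^j}(\mathbf v)}=\frac{s_\lambda(\mathbf u,\mathbf x')}{s_\lambda(\mathbf v,\mathbf x')}\prod_i\frac{H_j(u_i)}{H_j(v_i)}.\tag{2.2}$$

### 2.3. Total correlation

The *total correlation* $\mathcal I(Y_1,\dots,Y_n)$ is the relative entropy of the joint law with respect to the product of the marginals. It does not increase when each $Y_a$ is processed separately, and it is lower semicontinuous under convergence in law. Write $I$ for mutual information. If $Z_a$ is a function of $Y_a$, the chain rule gives
$$\mathcal I(Y)\le\sum_{a<n}I(Y_{\le a};Y_{>a}),\qquad \mathcal I(Y)\le\mathcal I(Z)+\sum_aI(Y_a;Y_{\ne a}\mid Z_a).\tag{2.3}$$

Suppose that $\pi(\xi,\eta)=e^{U(\xi,\eta)}f(\xi)g(\eta)$ is a positive probability on a finite product set. Let $\pi'$ be the product of its marginals. Then
$$I(\xi;\eta)\le\sum(\pi-\pi')\log\frac\pi{\pi'}=\sum(\pi-\pi')\,U.\tag{2.4}$$

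## 3. Interaction between distant rows

In this section the rail yard graph is arbitrary. We prove Theorem 1.3, and then show that distant groups of rows interact only through their partial sums.

Identify $\mu$ with its set of *particles* $\{\mu_i-i\}$, and call the other integers *holes*. Restrict the sum (2.1) to partitions $\kappa$ with at most $K$ rows. By the Jacobi–Trudi and Cauchy–Binet formulas, it becomes the minor of the Toeplitz matrix of $H^+(z)H^-(1/z)$ with rows $\{\mu_i-i\}_{i\le K}$ and columns $\{\lambda_i-i\}_{i\le K}$. Letting $K\to\infty$, we see that Proposition A.1 applies to $T$.

Explicitly, fix all particles but two, and let $T_{ab}$ be the value of $T$ when these two are at $a$ and $b$. For $a<b<c<d$,
$$T_{ac}T_{bd}=T_{ab}T_{cd}+T_{ad}T_{bc},\tag{3.1}$$
$$\frac{T_{ab}T_{cd}}{(b-a)(d-c)}\le\frac{T_{ac}T_{bd}}{(c-a)(d-b)}\le\frac{T_{ad}T_{bc}}{(d-a)(c-b)}.\tag{3.2}$$

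*Proof of Theorem 1.3.* Adding a box of content $c$ moves a particle from $c-1$ to $c$. Apply (3.1) and the second inequality of (3.2) to the points $c-1<c<c'-1<c'$. ∎

Suppose that $T(\mu)>0$. We name the addable boxes by their contents, and consider only those with $T(\mu+c)>0$. Put
$$J(c,c')=\log\frac{T(\mu)\,T(\mu+c+c')}{T(\mu+c)\,T(\mu+c')}.$$

**Lemma 3.1.** *For addable boxes $c_1<c_2<\cdots$, write $J_{ij}=J(c_i,c_j)$. Then:*

- *(a) $0\le J_{12}\le((c_2-c_1)^2-1)^{-1}$;*
- *(b) $J_{13}\le\min(J_{12},J_{23})$;*
- *(c) $J_{13}+J_{24}\le J_{14}+J_{23}$.*

*Proof.* Part (a) follows from Theorem 1.3.

Let $G_{ij}$ be the value of $T$ after moving the particle at $c_i-1$ to $c_j$. By (3.1),
$$\varepsilon_{ij}:=e^{J_{ij}}-1=\frac{G_{ij}G_{ji}}{G_{ii}G_{jj}}.$$
Put $\Theta_{ij}=|c_j-c_i+1|\,G_{ij}$. For two particles $u<u'$ and two holes $v<v'$, the pairing $\{u,v\},\{u',v'\}$ always precedes the pairing $\{u,v'\},\{u',v\}$ in the chain (3.2). Therefore all $2\times2$ minors of $\Theta$ are nonnegative.

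In particular $\Theta_{13}\Theta_{22}\le\Theta_{12}\Theta_{23}$ and $\Theta_{31}\Theta_{22}\le\Theta_{21}\Theta_{32}$. The numbers
$$\theta_{ij}=\frac{\Theta_{ij}\Theta_{ji}}{\Theta_{ii}\Theta_{jj}}=\big((c_i-c_j)^2-1\big)\varepsilon_{ij}$$
thus lie in $[0,1]$ and satisfy $\theta_{13}\le\theta_{12}\theta_{23}$. This proves (b).

By (3.1), $G_{13}G_{24}\le G_{14}G_{23}$ and $G_{31}G_{42}\le G_{41}G_{32}$. Hence $\varepsilon_{13}\varepsilon_{24}\le\varepsilon_{14}\varepsilon_{23}$. By (b), $(\varepsilon_{23}-\varepsilon_{13})(\varepsilon_{23}-\varepsilon_{24})\ge0$. Together these give $\varepsilon_{13}+\varepsilon_{24}\le\varepsilon_{14}+\varepsilon_{23}$; if $\varepsilon_{23}=0$, all four numbers vanish. So $(1+\varepsilon_{13})(1+\varepsilon_{24})\le(1+\varepsilon_{14})(1+\varepsilon_{23})$, which is (c). ∎

For a finite sequence $u$, put $\|u\|=\max_{i\le j}|u_i+\dots+u_j|$.

**Lemma 3.2.** *One can pass from a partition $\eta'$ to a partition $\eta$, staying between $\eta\cap\eta'$ and $\eta\cup\eta'$, by at most $\|\eta-\eta'\|$ additions of a box, together with removals and transfers of a box to a lower row. The same is true with transfers to a higher row instead.*

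*Proof.* Let $\varrho=\max_{r\ge0}\sum_{i\le r}(\eta_i-\eta'_i)$. If $\eta\subset\eta'$, use removals. Otherwise let $j$ be the first row with $\eta_j>\eta_j'$.

If the earlier rows agree, add a box to row $j$ of $\eta'$. This lowers $\varrho$ by one.

If they do not agree, let $i<j$ be the last row with $\eta_i<\eta'_i$, and transfer a box of $\eta'$ from row $i$ to row $j$. The result is a partition. The only partial sums that change were negative and rise by one, so $\varrho$ is unchanged.

Each step brings $\eta'$ closer to $\eta$, which proves the first claim. For the second, apply the first to the complements in a rectangle and reverse the path. ∎

**Proposition 3.3.** *Cut two partitions after the same row, and write them as $(\xi,\eta)$ and $(\xi',\eta')$. Suppose that $T$ is positive at both, and that every part of $\xi,\xi'$ exceeds every part of $\eta,\eta'$ by at least $d\ge1$. Then*
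$$\left|\log\frac{T(\xi,\eta)\,T(\xi',\eta')}{T(\xi,\eta')\,T(\xi',\eta)}\right|\le\frac{3}{d^2}\,\|\xi-\xi'\|\,\|\eta-\eta'\|.$$

*Proof.* We stay between the intersection and the union of the two partitions. There $U=\log T$ is finite by Lemma 2.1. For one box in the upper rows and one in the lower rows, Lemma 3.1(a) gives $0\le J\le d^{-2}$.

Call a function of the upper rows *$\kappa$-regular* if adding a box raises it by an amount in $[0,\kappa]$, and if the lower of two addable boxes raises it at least as much as the higher one. By the second claim of Lemma 3.2, its values at $\xi$ and $\xi'$ differ by at most $\kappa\|\xi-\xi'\|$.

Let $V=U(\cdot,\eta)-U(\cdot,\eta')$ and $\kappa=d^{-2}\|\eta-\eta'\|$. Follow the first path of Lemma 3.2 from $\eta'$ to $\eta$, and write $V=V_+-V_-$, where $V_+$ collects the additions. By Lemma 3.1(a) and (b), $V_+$ is $\kappa$-regular.

Now consider the increment of $V_-$ at an upper box $c$. A removal contributes a term $J(c_1,c)$. A transfer from content $c_2$ to content $c_1<c_2$ contributes $J(c_2,c)-J(c_1,c)$. By Lemma 3.1, all these terms are nonnegative and nonincreasing in $c$.

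It follows that the increments of $V$ are at most $\kappa$. Exchanging $\eta$ and $\eta'$ shows that they are at least $-\kappa$. So $V_-=V_+-V$ is $2\kappa$-regular, and $|V(\xi)-V(\xi')|\le3\kappa\|\xi-\xi'\|$. ∎

## 4. Separation and height fluctuations

In this section and the next, Assumption 2.2 is in force, and the constants $c,C>0$ depend only on $\delta$.

### 4.1. Separation of the blocks

**Lemma 4.1.** *In the notation of (2.2), if $v_i=y_a$ then $|\mathbb Ew_i-m_a|\le Cj$. For $|s|\le c$,*
$$\log\mathbb Ee^{s(w_i-\mathbb Ew_i)}\le CNs^2,\qquad\log\mathbb Ee^{s(|\lambda^j|-\mathbb E|\lambda^j|)}\le CjNs^2 .$$

*Proof.* The factor $H_j$ in (2.2) adds to each $w_i$ at most $N$ independent Bernoulli or geometric variables with bounded means. This gives the first claim. It also reduces the other two to the case where $w$ is the content of a random tableau of shape $\lambda$ with weights $\mathbf x$.

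The first coordinate of $w$ is an increasing function of the Gelfand–Tsetlin pattern, and the last is a decreasing one. By FKG and symmetry, all mixed second derivatives of $\log s_\lambda$ in logarithmic variables are nonpositive, at every positive point. Hence for every set $A$ and real $s$,
$$\mathbb E\exp\Big(s\sum_{i\in A}w_i\Big)\le\prod_{i\in A}\mathbb Ee^{sw_i}.\tag{4.1}$$
So it suffices to bound a single $w_i$.

Put the $q\ge\delta N$ variables equal to $y_a$ first, and let $\nu$ be the shape of the entries at most $q$. The Harish-Chandra–Itzykson–Zuber formula gives
$$\mathbb E[e^{sw_1}\mid\nu]=\Big(\frac s{e^s-1}\Big)^{q-1}\mathbb E\exp\Big(s\sum_i(\nu_i+q-i)\pi_i\Big),$$
where $\pi$ is uniform on the simplex. Write $\pi_i=e_i/\sum e_l$ with independent standard exponentials, so that $\pi_i=\mathbb E[e_i/q\mid\pi]$. Let $b_i$ be $\nu_i+q-i$ minus its average over $i$. Then $\sum b_i=0$ and $|b_i|\le CN$. Jensen's inequality and $s/(e^s-1)\le e^{-s/2}$ give
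$$\mathbb E[e^{sw_1}\mid\nu]\le e^{s|\nu|/q}\prod_i(1-sb_i/q)^{-1}\le e^{s|\nu|/q+CNs^2}.$$
Finally $0\le w_1\le\lambda_1$. By (4.1) and Hoeffding's lemma,
$$\mathbb Ee^{s|\nu|/q}\le(\mathbb Ee^{sw_1/q})^q\le e^{s\mathbb Ew_1+s^2\lambda_1^2/(8q)}.\qquad∎$$

Let $\mathcal E$ be the event that, for all $a$, every entry of $\mathcal X^a_t$ is within $\delta N/4$ of $m_a$.

**Lemma 4.2.** *There is $\tau_0\in(0,\delta/12)$ such that for $t\le\tau_0N$ we have $\mathbb P(\mathcal E^c)\le Ce^{-cN}$, and $\mathbb P(\max_{j\le t}\lambda^j_1\ge r)\le Ce^{-cr}$ for $r\ge CN$.*

*Proof.* Fix $j\le t$. Put $\mu=\lambda^j$, $k=k(j)$ and $B=\binom{\mu_1+k}k$. We claim that
$$\mathbb P(w_i\le\mu_i\mid\mu)\ge1/B,\qquad\mathbb P(w_i\ge\mu_i\mid\mu)\ge1/B.\tag{4.2}$$
Let $\nu$ be the shape of the entries at most $i$, and let $\bar\nu=(\nu_1,\dots,\nu_{i-1})$. Put $\mathbf v'=(v_1,\dots,v_{i-1})$. The branching rule, and the Pieri rule for multiplication by $h_r(1/\mathbf v')$, give
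$$s_\nu(\mathbf v',v_i)\le s_{\bar\nu}(\mathbf v')\,v_i^{\nu_i}\sum_{r\le\nu_1}h_r(v_i/\mathbf v')\le B\,s_{\bar\nu}(\mathbf v')\,v_i^{\nu_i},$$
because $v_i$ is the smallest variable. So $\mathbb P(w_i=\nu_i\mid\nu)\ge1/B$. Since $\nu_i\le\mu_i$, this proves the first bound in (4.2). The second follows by complementing $\mu$ in the $k\times\mu_1$ rectangle and inverting the weights.

Let row $i$ belong to block $a$, so that $v_i=y_a$. For small $\tau_0$, Lemma 4.1 gives $\mathbb P(|w_i-m_a|\ge r)\le2e^{-c_1r}$ for $r\ge\delta N/4$. Also $m_a\le CN$, and $B\le e^{\eta\mu_1}(1-e^{-\eta})^{-k-1}$ for every $\eta>0$. Hence (4.2) gives, for a suitable $C_1$ and all $r\ge C_1N$,
$$\mathbb P(\mu_1=r)\le2(1-e^{-\eta})^{-k-1}e^{\eta r-c_1r/2},$$
$$\mathbb P\big(|\mu_i-m_a|>\delta N/4,\ \mu_1\le C_1N\big)\le4(1-e^{-\eta})^{-k-1}e^{\eta C_1N-c_1\delta N/4}.$$
Choose $\eta$ small, then $\tau_0$ small, and sum over $i$ and $j$. ∎

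### 4.2. Integrated height functions

Let $X^a$ be the $a$th block of $\lambda^t$. Put $k=k(t)$ and $\ell_i=\lambda^t_i+k-i$. The centered *integrated height function* of block $a$ is
$$F^a(s)=\frac1N\sum_{i\in\text{block }a}\big[(\ell_i-sN)^+-\mathbb E(\ell_i-sN)^+\big],\qquad s\ge0.$$
The sum of the $r$ largest $\ell_i$ in the block equals $\min_{y\ge0}\big[ry+\sum_i(\ell_i-y)^+\big]$. So two values $X^a,\tilde X^a$ of the block satisfy
$$\|X^a-\tilde X^a\|\le2N\sup|F^a-\tilde F^a|.\tag{4.3}$$

A *label of resolution $R$* is a vector $Z^a$ of values of $F^a$ at $R$ deterministic points, each rounded to the nearest element of $R^{-1}\mathbb Z\cap[-R,R]$. These are the rounded values in Theorem 1.1(2).

**Lemma 4.3.** *We have $\mathbb E\sup|F^a|^4\le Ct^2/N^2$. For every $\epsilon>0$ and all sufficiently large $R$, depending on $\epsilon$ and $\delta$, the following holds for $N\ge R$. There are a label $Z^a$ of resolution $R$ and a map $g$ with $\mathbb E\sup|F^a-g(Z^a)|^2\le\epsilon$.*

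*Proof.* For $z\ge1$ let $\xi_z$ be $N^{-1}\#\{i\in\text{block }a:\ell_i\ge z\}$ minus its mean. These variables are increasing functions of the covering, and $F^a(y/N)=\sum_{z>y}\xi_z$ for integers $y\geq 0$. The function $F^a$ is linear between these points.

For an interval $A$ of integers, put $Y_A=\sum_{z\in A}\xi_z$. Let $Y_A^*$ be the largest absolute value of an initial partial sum. Then for $s>0$,
$$\mathbb P(Y_A^*\ge u)\le e^{-su}\big(\mathbb Ee^{sY_A}+\mathbb Ee^{-sY_A}\big).\tag{4.4}$$
This is the maximal inequality for associated variables [NW]. Indeed, let $S_r$ be the partial sums and $\sigma$ the first time that $S_r\ge u$. Convexity and FKG give
$$\mathbb E\big[1_{\sigma<r}(e^{sS_r}-e^{sS_{r-1}})\big]\ge s\,\mathbb E\big[1_{\sigma<r}e^{sS_{r-1}}(S_r-S_{r-1})\big]\ge0.$$
Sum over $r$, and repeat for $-S$.

Let $Y=\sum_z\xi_z$. The rest of $|\lambda^t|$ is also increasing. So FKG, Jensen's inequality and Lemma 4.1 give $\log\mathbb Ee^{sY}\le Cs^2t/N$ for $|s|\le cN$. Taking $s=c\sqrt{N/t}$ in (4.4) proves the moment bound.

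Now fix $\eta>0$ and a large $s$. Let $\mathbb E_\pm$ be the expectations tilted by $e^{\pm sY}$. By FKG, $\mathbb E_+\xi_z\ge0\ge\mathbb E_-\xi_z$. The numbers $b_z=\mathbb E_+\xi_z-\mathbb E_-\xi_z$ have sum at most $Cs$, by convexity of the logarithmic moment generating function. So we can split the positive integers into at most $Cs/\eta+2$ intervals, each of which is a singleton or has $\sum b_z\le\eta$.

Let $A$ be an interval of the second kind. Convexity bounds $\log\mathbb Ee^{sY_A}$ by $s$ times the mean of $Y_A$ under the tilt $e^{sY_A}$. By FKG this mean is at most $\mathbb E_+Y_A\le\eta$. The same argument applies to $-Y_A$. So (4.4) gives $\mathbb P(Y_A^*\ge2\eta)\le2e^{-s\eta}$.

Thus, outside an event of probability $2(Cs/\eta+2)e^{-s\eta}$, the values of $F^a$ at the endpoints of the intervals determine $F^a$ to within $2\eta$. Choose $\eta$ small, then $s$ large, then $R$ large. The fourth moment bound controls the exceptional event and the truncation. ∎

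## 5. Independence

In this section we prove Theorem 1.1. Let $\hat{\mathbb P}=\mathbb P(\cdot\mid\mathcal E)$. After decreasing $\tau_0$, the condition $1\le t\le\tau_0N$ ensures $\mathbb P(\mathcal E)\ge1/2$. Expectations of nonnegative variables are then at most doubled under $\hat{\mathbb P}$.

**Lemma 5.1.**

- *(a) The total correlation of the $\mathcal X^a_t$, or of any functions of them, changes by at most $Ce^{-cN}$ when $\mathbb P$ is replaced by $\hat{\mathbb P}$.*
- *(b) Under $\hat{\mathbb P}$, the $\mathcal X^a_t$ and the $X^a$ have the same total correlation. The law of $X=(X^1,\dots,X^n)$ has the form $T_t(X)\prod_af_a(X^a)$, and its support is a finite product set.*

*Proof.* (a) A total correlation is a signed sum of $n+1$ entropies. The entropy of a function $Y$ of the array differs from
$$\mathbb P(\mathcal E)\operatorname{Ent}(Y\mid\mathcal E)+\mathbb P(\mathcal E^c)\operatorname{Ent}(Y\mid\mathcal E^c)$$
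by at most the entropy of $1_{\mathcal E}$. The array has at most $N^2$ entries. A nonnegative integer variable has entropy at most one plus its mean. Now apply Lemma 4.2.

(b) The weight of the first $t$ columns is a product over blocks. Each interlacing constraint involves at most two entries. If these lie in different blocks, the constraint holds automatically on $\mathcal E$. So the $\mathcal X_t^a$ are conditionally independent given $X$, and the conditional law of $\mathcal X^a_t$ depends only on $X^a$. This proves the equality of total correlations and the formula for the law. The support is a product set by Lemma 2.1. ∎

*Proof of Theorem 1.1.* We work under $\hat{\mathbb P}$. Proposition 3.3 applies to $U=\log T_t$ at every cut between blocks, with $d=\delta N/2$.

(1) Fix a cut, and write $X=(\xi,\eta)$. By Lemma 4.3 there is a point $(\xi^0,\eta^0)$ of the support at which $\sup|F^a|\le C\sqrt{t/N}$ for all $a$. Put
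$$W(\xi,\eta)=U(\xi,\eta)-U(\xi,\eta^0)-U(\xi^0,\eta)+U(\xi^0,\eta^0).$$
Let $\pi,\pi'$ be as in (2.4). Proposition 3.3, (4.3) and Lemma 4.3 give $\sum(\pi+\pi')W^2\le Ct^2/N^2$.

Let $\mathsf D=\sum(\pi-\pi')\log(\pi/\pi')$. Since $\pi$ and $\pi'$ have the same marginals, $\mathsf D=\sum(\pi-\pi')W$. The Cauchy–Schwarz inequality, together with $(\pi-\pi')^2/(\pi+\pi')\le(\pi-\pi')\log(\pi/\pi')$, yields
$$\mathsf D^2\le\mathsf D\sum(\pi+\pi')W^2.$$
Hence $I(\xi;\eta)\le\mathsf D\le Ct^2/N^2$. Now (2.3) and Lemma 5.1 bound $\mathcal I_t$. Pinsker's inequality gives the total variation bound.

(2) Take the labels $Z^a$ of Lemma 4.3 with accuracy $\epsilon'$. Fix $a$, and let $X,\tilde X$ be conditionally independent copies given $Z^a$. By (2.4),
$$2I(X^a;X^{\ne a}\mid Z^a)\le\hat{\mathbb E}\big[U(X)+U(\tilde X)-U(X^a,\tilde X^{\ne a})-U(\tilde X^a,X^{\ne a})\big].$$
Change first the blocks above $a$ and then those below it. This writes the bracket as a sum of two expressions covered by Proposition 3.3. So it is at most
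$$CN^{-2}\,\|X^a-\tilde X^a\|\sum_b\|X^b-\tilde X^b\|.$$
The two copies have the same label $Z^a$. By (4.3), Lemma 4.3 and the Cauchy–Schwarz inequality, the expectation is at most $C\sqrt{\epsilon'}$. The second inequality of (2.3) and Lemma 5.1 finish the proof. ∎

## 6. Convergence to the Brownian loop measure

In this section we show that a central limit theorem on one column determines the limit of $\mathcal I_t$. We then compute that limit for periodic graphs.

Let $\mathfrak h_N(s)$ be $\#\{i\le k:\ell_i\ge sN\}$ minus its mean. The centered statistic $\sum_if(\ell_i/N)$ equals $\int f'\,\mathfrak h_N$.

**Proposition 6.1.** *Consider graphs satisfying Assumption 2.2 with fixed $\delta$ and $n$, such that $N\to\infty$, $t\le\tau_0N$ and $m_a/N\to\bar m_a$. Suppose that the integrals of $\mathfrak h_N$ against polynomials converge, jointly in law and in covariance, to those of a centered Gaussian field $\mathfrak h$ with a compactly supported integrable covariance kernel. Put $\mathcal J_a=[\bar m_a-\delta/3,\bar m_a+\delta/3]$. Then*
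$$\mathcal I_t\to\mathcal I(\mathfrak h|_{\mathcal J_1},\dots,\mathfrak h|_{\mathcal J_n}).$$

*Proof.* The covariance kernels of $\mathfrak h_N$ are nonnegative by FKG. By Lemma 4.2 their moments outside a fixed compact set tend to zero. So they converge weakly, as measures, to the kernel of $\mathfrak h$. Polynomial approximation in $L^2$ now extends the convergence in law to test functions that are indicators of intervals with converging endpoints.

On $\mathcal E$, and for large $N$, $F^a(s)$ equals $\int_{\mathcal J_a\cap(s,\infty)}\mathfrak h_N$ up to a deterministic error $o(1)$. Therefore the $F^a$ converge jointly, at any finitely many converging points, to the corresponding integrals of $\mathfrak h$. These integrals generate the restrictions $\mathfrak h|_{\mathcal J_a}$. Lower semicontinuity gives the lower bound.

For the upper bound, take the labels of Theorem 1.1(2), and pass to a subsequence along which their points converge in $[0,\infty]$. A centered Gaussian variable does not charge the discontinuities of the rounding map. So the labels converge in law to functions of the restrictions $\mathfrak h|_{\mathcal J_a}$. They take boundedly many values, so their total correlation converges too. Thus the upper limit of $\mathcal I_t$ exceeds the claimed value by at most $\epsilon$. ∎

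**Assumption 6.2.** The types and weights of the columns are fixed and periodic, and $N$ is a multiple of the period. There are no $(R,-)$ columns, $\lambda^0=\emptyset$ and $n\ge2$. The left boundary is $\lambda_i=(p-1)(K-i)$, where $K$ is the number of $(L,-)$ columns and $p\ge1$ is a fixed integer. If $p=1$, so that $\lambda=\emptyset$, there is at least one $+$ column.

Here $s_\lambda(\mathbf x)=\prod_{i<j}(x_i^p-x_j^p)/(x_i-x_j)$. Let $\nu_a=k_a(N)/N$, and define
$$\vartheta(z)=\frac{zH'(z)}{NH(z)}+\sum_a\nu_a\,z\frac d{dz}\log\frac{z^p-y_a^p}{z-y_a},\qquad
\chi(\zeta)=(1-\tau)\,\vartheta(\zeta^{1/p})+\tau p\sum_a\frac{\nu_a\zeta}{\zeta-y_a^p}.\tag{6.1}$$
We have $m_a=N\vartheta(y_a)+O(1)$ and $\vartheta'>0$ on $(0,y_1]$. So Assumption 2.2 holds for large $N$.

Let $D_a$ be the component of $\{\zeta\in\mathbb H:\operatorname{Im}\chi(\zeta)<0\}$ adjacent to $y_a^p$. As $\tau\to0$,
$$\tau^{-1/2}\big(\chi(y_a^p+\sqrt\tau\,w)-\vartheta(y_a)\big)\longrightarrow A_aw+B_a/w,\qquad A_a,B_a>0,$$
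locally uniformly in $w\ne0$. Hence for small $\tau$, $D_a$ is close to a half-disc of radius comparable to $\sqrt\tau$. It is bounded in $\mathbb H$ by an analytic arc $\gamma_a$, which $\chi$ maps monotonically onto a subinterval of $\mathcal J_a$.

Let $G(\zeta,\zeta')=\frac1{2\pi}\log\big|(\zeta-\bar\zeta')/(\zeta-\zeta')\big|$, and let $\Xi$ be the Gaussian free field in $\mathbb H$ with covariance $G$. The next lemma is of the same type as the results of [BoL, LV]. We include a proof in the form needed here, by the method of [BC].

**Lemma 6.3.** *Under Assumption 6.2, for small $\tau$ and $t/N\to\tau$, the hypothesis of Proposition 6.1 holds. The limit is $\mathfrak h(\chi(\zeta))=\pi^{-1/2}\,\Xi(\zeta)$ for $\zeta\in\bigcup\gamma_a$, and $\mathfrak h=0$ elsewhere.*

*Proof.* Multiply (2.2) by $\prod_{i<j}(u_i-u_j)$. The expectation becomes a linear combination of the alternants $\det[u_i^{\ell_j}]$. The right side becomes a constant times $\prod_{i<j}(u_i^p-u_j^p)\prod_i\varphi(u_i^p)$, where
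$$\varphi(z^p)=H_t(z)\prod_{x\in\mathbf x'}\frac{z^p-x^p}{z-x}.$$
The sum over $i$ of the shifts $u_i\mapsto qu_i$ multiplies each alternant by $\sum_jq^{\ell_j}$.

Apply $R$ such operators, write each as a sum of residues, and set $\mathbf u=\mathbf v$. With $\Psi(\zeta)=\varphi(\zeta)\prod_i(\zeta-v_i^p)$, Cauchy's determinant gives
$$\mathbb E\prod_{r=1}^R\sum_jq_r^{\ell_j}=\oint\!\cdots\!\oint\det\Big[\frac1{q_r^p\zeta_r-\zeta_s}\Big]_{r,s}\prod_r\frac{\Psi(q_r^p\zeta_r)}{\Psi(\zeta_r)}\frac{d\zeta_r}{2\pi\mathbf i}$$
for $q_r$ near $1$. Each contour is a union of small circles around the points $y_a^p$, and the contours are nested. The joint cumulant is obtained by keeping only the $R$-cycles in the determinant.

Put $q_r=e^{\theta_r/N}$. Then $\Psi(q_r^p\zeta)/\Psi(\zeta)\to e^{\theta_r\chi(\zeta)}$, locally uniformly in $\theta_r\in\mathbb C$. For $R\ge3$, the sum of $\prod_r(\zeta_r-\zeta_{\sigma(r)})^{-1}$ over the $R$-cycles $\sigma$ vanishes: the sum over the possible places of the last point telescopes.

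Differentiating in the $\theta_r$, we find that the centered polynomial statistics are asymptotically Gaussian, with covariance
$$\frac1{(2\pi\mathbf i)^2}\oint\!\!\oint\frac{f(\chi(\zeta))\,g(\chi(\zeta'))}{(\zeta-\zeta')^2}\,d\zeta\,d\zeta'.$$
Integrate by parts in both variables, move the contours to the curves $\gamma_a\cup\bar\gamma_a$, and take real parts. Since $\chi$ takes the same real values on $\gamma_a$ and $\bar\gamma_a$, the result is
$$\frac1\pi\int_{\cup\gamma_a}\int_{\cup\gamma_a}G(\zeta,\zeta')\,df(\chi(\zeta))\,dg(\chi(\zeta')),$$
with the arcs oriented so that $\chi$ increases. ∎

*Proof of Theorem 1.2.* By Proposition 6.1 and Lemma 6.3, $\mathcal I_t$ converges to the total correlation of the restrictions $\Xi|_{\gamma_a}$. By the Markov property, $\Xi|_{D_a}$ is the harmonic extension of $\Xi|_{\gamma_a}$ plus a field in $D_a$ independent of everything else. So we may replace $\gamma_a$ by $D_a$. The remaining computation follows [LJ].

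For $\theta>0$, let $Y_a$ be $\sqrt\theta\,\Xi|_{D_a}$ plus an independent white noise. As $\theta\to\infty$, $\mathcal I(Y_1,\dots,Y_n)$ converges to the desired total correlation, by data processing and lower semicontinuity.

Let $D$ be one of the $D_a$ or their union. Let $G_D$ be the Hilbert–Schmidt operator with kernel $G$ on $L^2(D)$. The relative entropy of the noisy field on $D$ with respect to white noise is $-\frac12\log\det_2(1+\theta G_D)$.

Run the loops with generator $\Delta$, and let $L_D$ be the time a loop spends in $D$. The definition of $\Lambda$ gives $\int L_D^r\,d\Lambda=(r-1)!\operatorname{Tr}G_D^r$ for $r\ge2$. Hence
$$-\log\det\nolimits_2(1+\theta G_D)=\int\big(e^{-\theta L_D}-1+\theta L_D\big)\,d\Lambda,$$
first for small $\theta$, and then for all $\theta>0$ by analyticity. Subtracting the terms for the single domains from the term for the union gives
$$\mathcal I(Y_1,\dots,Y_n)=\frac12\int\Big[\sum_a\big(1-e^{-\theta L_{D_a}}\big)-\big(1-e^{-\theta\sum_aL_{D_a}}\big)\Big]d\Lambda.$$
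As $\theta\to\infty$, the integrand increases to $(\#\{a:L_{D_a}>0\}-1)^+$. This proves the formula.

Finally, as $\tau\to0$, the integrals of $\mathfrak h$ over $\mathcal J_1$ and $\mathcal J_2$ have variances comparable to $\tau$. Their covariance is comparable to $\tau^2$, because $G(\zeta,\zeta')$ is comparable to $\operatorname{Im}\zeta\operatorname{Im}\zeta'$ on $\gamma_1\times\gamma_2$. So their correlation $\varrho$ is comparable to $\tau$, and the limit is at least $-\frac12\log(1-\varrho^2)\ge\varrho^2/2$. ∎

## Appendix A. An inequality for Toeplitz minors

Let $\phi(z)=\sum\phi_nz^n$ be a finite product of factors $1+\beta z^{\pm1}$ and $(1-\alpha z^{\pm1})^{-1}$ with positive parameters. Assume that the geometric series converge in a common annulus. Fix a finite set $M\subset\mathbb Z$. For $|I|=|M|$ put $D(I)=\det[\phi_{i-m}]_{i\in I,m\in M}$. These minors are nonnegative, since each factor has a totally nonnegative Toeplitz matrix.

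**Proposition A.1.** *Let $|S|=|M|-2$, let $a<b<c<d$ lie outside $S$, and put $D_{ab}=D(S\cup\{a,b\})$, and similarly for the other pairs. Then (3.1) and (3.2) hold with $D$ in place of $T$.*

*Proof.* The identity (3.1) is the Plücker relation. Since $(c-a)(d-b)=(b-a)(d-c)+(d-a)(c-b)$, it makes the middle term of (3.2) a convex combination of the outer ones. So it suffices to show that
$$Q:=(b-a)(d-c)D_{ad}D_{bc}-(d-a)(c-b)D_{ab}D_{cd}\ge0.$$
By continuity we may take the parameters to be distinct.

**Step 1: reduction to power series.** A factor $1+\beta/z$ equals $\beta z^{-1}(1+z/\beta)$, and a power of $z$ only shifts $M$.

Next write $\phi=\phi^0(z)/(1-\alpha/z)$, with $\alpha$ the largest parameter of this kind. Let $\tilde\phi=\phi^0(z)/(1-z/\alpha)$, expanded just inside $|z|=\alpha$. Taking the residue at $\alpha$ gives
$$\phi_n=\phi^0(\alpha)\alpha^{-n}-\alpha^{-1}\tilde\phi_{n-1},\qquad \alpha^n\tilde\phi_n\to\phi^0(\alpha)>0\quad(n\to\infty).$$
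Consider the minor of $\tilde\phi$ with rows $(I-1)\cup\{K\}$ and columns $M\cup\{-K\}$. Take the Schur complement of its entry $\tilde\phi_{2K}$. The entries of the complement tend to $-\alpha\phi_{i-m}$. So the minor, divided by $\tilde\phi_{2K}$, tends to $\alpha^{|M|}D(I)$, and the claim for $\tilde\phi$ implies the claim for $\phi$.

By induction we may assume that $\phi=\prod_jA_j$, where each $A_j$ is *geometric*, $(1-\alpha z)^{-1}$, or *linear*, $1+\beta z$. We may also assume that all indices lie in $\{0,\dots,K\}$. Power series then act on $\mathbb R^{K+1}$ as lower triangular matrices, with $ze_n=e_{n+1}$ and $ze_K=0$.

**Step 2: reduction to two factors.** Matrices act multiplicatively on the exterior algebra. This algebra has the basis $e_I$ of increasing wedge products. Call a vector or tensor *positive* if all its coefficients are nonnegative. Each $A_j$ preserves positivity.

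Let $\psi_n$ be left exterior multiplication by $e_n$, and $\psi_n^*$ its adjoint. For a matrix $X$ put
$$\Omega[X]=\sum_{n,m}X_{nm}\,\psi_m^*\otimes\psi_n.$$
These operators commute with one another, and $\Omega[X](g\otimes g)=(g\otimes g)\Omega[g^{-1}Xg]$ for invertible $g$.

Let $\mathsf N=\operatorname{diag}(0,\dots,K)$. The coefficient of $e_S\otimes e_{S\cup\{a,b,c,d\}}$ in $\Omega[\mathsf N]^2(\phi e_M\otimes\phi e_M)$ is
$$-2\big[(ab+cd)D_{ab}D_{cd}-(ac+bd)D_{ac}D_{bd}+(ad+bc)D_{ad}D_{bc}\big]=2Q,$$
by the Plücker relation. On the other hand, $\phi^{-1}\mathsf N\phi=\mathsf N+\sum_jV_j$ with $V_j=zA_j'/A_j$, and $\Omega[\mathsf N](e_M\otimes e_M)=0$. So it suffices to prove that
$$(g\otimes g)\,\Omega[V_i]\,\Omega[V_j](e_M\otimes e_M)\ \text{ is positive},\tag{A.1}$$
where $g=A_iA_j$ if $i\ne j$, and $g=A_i$ if $i=j$.

Put $r(n)=\#\{m\in M:m<n\}$. We use two observations.

For a geometric factor $A$ we have $V=A-1$. Thus $\Omega[V]=\sum_nU_n\otimes\psi_n$, where $U_n=\sum_{m<n}\alpha^{n-m}\psi^*_m$. If $n\notin I$, then $AU_ne_I=\psi_n^*Ae_I$. The sets occurring in $Ae_I$ interlace $I$ from above. So this vector has sign $(-1)^{\#\{i\in I:\,i<n\}-1}$.

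For a linear factor $B$ we have $V=1-B^{-1}$. Thus $\Omega[V]=\sum_m\psi_m^*\otimes W_m$, where $W_m=\psi_m-B^{-1}\psi_mB$. If $m\in I$, then $BW_me_I=-\psi_mBe_I$. In a nonzero term the site $m$ is vacated and not refilled. So $\psi_mBe_I$ has sign $(-1)^{\#\{i\in I:\,i<m\}}$.

**Step 3: the same geometric factor twice.** We have
$$(A\otimes1)\,\Omega[V]^2(e_M\otimes e_M)=2\sum_{n<n'\notin M}\psi_n^*\psi_{n'}^*Ae_M\otimes\psi_n\psi_{n'}e_M.$$
Both tensor factors have sign $(-1)^{r(n)+r(n')}$. This proves (A.1).

**Step 4: one geometric and one linear factor.** Anticommuting $\psi_n$ and $W_m$ gives
$$(A\otimes B)\,\Omega[V_i]\,\Omega[V_j](e_M\otimes e_M)=\sum_{m\in M,\ n\notin M}\psi_n^*A\psi_m^*e_M\otimes\psi_mB\psi_ne_M.$$
The two signs are $(-1)^{r(m)+r(n)-1_{m<n}-1}$ and $(-1)^{r(n)+r(m)+1_{n<m}}$. They agree, so (A.1) holds.

**Step 5: two geometric factors $A,A'$ with $\alpha>\alpha'$.** Here
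$$\Omega[V_i]\,\Omega[V_j](e_M\otimes e_M)=\sum_{n<n'\notin M}(U_nU'_{n'}+U'_nU_{n'})e_M\otimes\psi_n\psi_{n'}e_M.$$
We must show that $AA'(U_nU'_{n'}+U_n'U_{n'})e_M$ has sign $(-1)^{r(n)+r(n')}$.

Write $M=\{m_1<\dots<m_k\}$ and $m_{k+1}=K+1$. We identify linear functionals on the span of the $e_{m_l}$ with the corresponding contractions. Put
$$P_r(f)=\sum_{l\le r}\alpha^{-m_l}f_{m_l},\qquad P'_r(f)=\sum_{l\le r}\alpha'^{\,-m_l}f_{m_l}.$$
If $n\notin M$ and $r(n)=r$, then $U_n=\alpha^nP_r$ and $U'_n=\alpha'^{\,n}P_r'$. Define $c_0=0$ and
$$c_r=\alpha^{m_{r+1}}P_r-\alpha'^{\,m_{r+1}}P'_r,\qquad\text{so that also}\qquad c_{r-1}=\alpha^{m_r}P_r-\alpha'^{\,m_r}P'_r.\tag{A.2}$$
The functionals $c_1,\dots,c_k$ are triangular with positive diagonal. If $b_1,\dots,b_k$ is the dual basis, then $e_M$ is a positive multiple of $b_1\wedge\dots\wedge b_k$.

For $m_r<n\le m_{r+1}$,
$$(\alpha-\alpha')(AA'f)_{n-1}=\alpha^nP_r(f)-\alpha'^{\,n}P_r'(f)=s_nc_{r-1}(f)+s_n'c_r(f),$$
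where $s_n,s_n'\ge0$ and $s_n'/s_n$ increases with $n$. So the matrix with columns $AA'b_r$ is the product of two totally nonnegative matrices. The first is block diagonal with two-column blocks. The second maps $(c_1,\dots,c_k)$ to $(0,c_1,c_1,c_2,\dots,c_{k-1},c_k)$. Hence $AA'$ maps every increasing wedge of the $b_r$ to a positive vector.

Put $\tilde c_r=(-1)^rc_r$. For $1\le l<l'$, the contraction $\tilde c_l\tilde c_{l'}$ deletes $b_l$ and $b_{l'}$ from $b_1\wedge\dots\wedge b_k$ with sign $+$. Solving (A.2) shows that $(-1)^rP_r$ and $(-1)^rP_r'$ are nonnegative combinations of $\tilde c_{r-1}$ and $\tilde c_r$. This settles the case $r(n)<r(n')$.

If $r(n)=r(n')=r$, then
$$U_nU'_{n'}+U'_nU_{n'}=(\alpha^n\alpha'^{\,n'}-\alpha'^{\,n}\alpha^{n'})P_rP_r',$$
and the coefficient is negative. By (A.2), $\tilde c_{r-1}\tilde c_r$ is also a negative multiple of $P_rP'_r$. This settles the remaining case.

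**Step 6: two linear factors, equal or distinct.** The involution $e_I\mapsto e_{\{K-n:\,n\notin I\}}$ preserves positivity, and conjugates $1+\beta z$ to $(1-\beta z)^{-1}$. It exchanges $\psi_n$ with $(-1)^n\psi^*_{K-n}$, up to a sign that alternates with the degree.

Apply it to both tensor factors and swap them. The degree signs cancel, and $\Omega[X(z)]\Omega[Y(z)]$ becomes $\Omega[X(-z)]\Omega[Y(-z)]$. Under $z\mapsto-z$, the function $V$ of a linear factor becomes minus that of a geometric factor. So (A.1) follows from Steps 3 and 5. ∎
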